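\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{A Data-Rate Theorem for Differentially Private Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private consensus mechanisms hide an agent's initial state with noise that outlasts the effect of that state on the messages. For open-loop unstable agents this effect never fades. We ask how much privacy can survive over an infinite horizon when the agents are linear and their only inputs are publicly observed feedback and i.i.d.\ disturbances.

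First, for every integrable disturbance law, we determine the limit of $(\epsilon,\delta)$-privacy over all mechanisms whose disagreement grows subexponentially. It equals the privacy of a single release of the unstable part of the initial state plus a discounted sum of the disturbances. Next, for finite-valued disturbances, we find a threshold where their entropy equals $\log|\det F|$, with $F$ the unstable block of the dynamics. Below the threshold, almost every pair of initial states can be told apart with certainty. Above it, a linear mechanism with noise of constant size is private and keeps the disagreement bounded. This second statement is proved for almost every real diagonal $F$, when the other modes are stable and distinct disturbance values differ in every unstable mode. Finally, we show that exceptions exist: if $F$ is a Pisot number and the disturbances are bounded integers, then privacy and bounded disagreement are incompatible at any entropy.
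\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper is about keeping a group of unstable agents together without disclosing where they started. Each of $N$ clients has a private initial state. In every round the clients report to a server, and the server returns feedback that drives their dynamics. An adversary reads the entire exchange, which never ends.

Huang, Mitra and Dullerud~\cite{HMD} introduced differential privacy to this setting. Their clients contract: under a given feedback signal, the effect of the initial state decays geometrically. Laplace noise that decays more slowly then hides it at a finite total cost. They asked for the tradeoff under more general dynamics, and for a lower bound.

We consider clients with general linear dynamics and no hidden actuator, so that the observed feedback is their only control input. Let $F$ be the unstable block of the dynamics. Under a given feedback signal, the effect of the initial state now grows like $F^t$. The data-rate theorem~\cite{TM,NE} says that stabilization requires $\log|\det F|$ nats of information per round. Here that information flows in public, forever. If the initial state is to stay hidden, the information must concern something else, and the only candidate is the disturbance. This suggests that privacy is possible when the disturbances supply entropy faster than the feedback must disclose it. We prove that this is right for typical plants with real unstable eigenvalues, and that it fails for some plants for arithmetic reasons.

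In Section~\ref{sec:lower} we prove a lower bound for all mechanisms, including nonlinear and adaptive ones. If the disagreement grows subexponentially, the adversary can compute
\[
\xi=\varphi(0)+\sum_{s\ge0}F^{-s-1}v(s)
\]
exactly for each client, where $\varphi(0)$ and $v(s)$ are the unstable parts of its initial state and disturbance. Consequently, if $v$ is finite-valued with entropy $H<\log|\det F|$, almost every pair of initial states is perfectly distinguishable. This consequence extends to nonlinear clients that expand volume.

In Section~\ref{sec:mech} we show that the bound is sharp for every integrable disturbance law. A mechanism with polynomially growing disagreement comes arbitrarily close to disclosing only $\xi$.

Section~\ref{sec:bounded} contains the main result, Theorem~\ref{thm:main}, in which the disagreement stays \emph{bounded}. Suppose that $v$ is finite-valued, that distinct values differ in every unstable mode, and that the other modes are stable with bounded disturbances. For almost every real diagonal $F$ with $\log|\det F|<H$, uniform noise of a sufficiently large constant size gives privacy for all time. Moreover, its privacy approaches the lower bound as the size grows. No composition argument can show this, because the noise stays constant while the effect of the initial state explodes. Instead we show that the messages disclose no more than $\xi$ and the disturbances at a sparse random set of times. We then prove that the remaining disturbances still have a sum with a density. This step adapts a convolution argument of Shmerkin~\cite{Shm} and uses theorems of Solomyak~\cite{Sol22} and Rapaport~\cite{Rap} on self-affine measures.

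In Section~\ref{sec:pisot} we show that ``almost every'' cannot be dropped. If $F$ is a Pisot number, such as $2$ or the golden ratio, and $v$ is a bounded integer, then no mechanism with bounded disagreement is private. This holds even when $\xi$ has a density and $H$ is large.

Section~\ref{sec:prelims} gives the definitions. Section~\ref{sec:disc} discusses examples and limitations, Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelims}

We write $|x|$ for the maximum norm, and use natural logarithms. For a law $\mu$ on $\reals^m$, $\mu^h$ is its translate by $h$ and $\hat\mu(\omega)=\int e^{\ii\langle\omega,x\rangle}d\mu(x)$. Null sets and densities refer to Lebesgue measure unless stated otherwise. For two laws $P,Q$ and $\epsilon\ge0$, let
\[
\delta_\epsilon(P,Q)=\sup_{O}\,\bigl(P(O)-e^{\epsilon}Q(O)\bigr).
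\]
Thus $\delta_0$ is the total variation distance $\TV$. The quantity $\delta_\epsilon$ does not increase under a common randomized post-processing. It changes by at most $(1+e^\epsilon)\tau$ if each law changes by $\tau$ in total variation, and it equals $1$ for mutually singular laws. The letter $C$ denotes constants that may change from line to line and depend only on the plant, the gain and the disturbance law.

\subsection{Problem Statement}

There are $N\ge2$ clients with states in $\reals^d$ and dynamics
\begin{equation}
\label{eq:plant}
\theta_i(t+1)=A\theta_i(t)+By_i(t)+w_i(t).
\end{equation}
The pair $(A,B)$ is stabilizable. The disturbances $w_i(t)$ are i.i.d.\ over $i$ and $t$, with $\E|w|<\infty$.

A \emph{mechanism} specifies the messages. In round $t$, client $i$ sends any measurable function of its initial state, its past disturbances, its private coins and the earlier messages. The server then announces $y_1(t),\dots,y_N(t)$, computed from the messages and its own coins. The adversary sees all messages and the server's state. We write $V_t$ for what it sees before round $t$, and $V=V_\infty$.

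Choose coordinates in which $A=\mathrm{diag}(F,A_0)$. Here $F$ is $m\times m$ with all eigenvalues of modulus greater than $1$, and $A_0$ has spectral radius at most $1$. We assume $m\ge1$. Let $\varphi_i$, $v_i$ and $B_1$ be the first $m$ rows of $\theta_i$, $w_i$ and $B$. Then
\begin{equation}
\label{eq:solve}
\varphi_i(t)=F^t\xi_i(t)+U_i(t),\qquad
\xi_i(t)=\varphi_i(0)+\sum_{s<t}F^{-s-1}v_i(s),
\end{equation}
where $U_i(t)=\sum_{s<t}F^{t-s-1}B_1y_i(s)$ is a function of $V_t$. Put
\[
S_i=\sum_{s\ge0}F^{-s-1}v_i(s),\qquad \xi_i=\varphi_i(0)+S_i,\qquad
T_i(t)=\sum_{j\ge0}F^{-j-1}v_i(t+j).
\]
Let $\nu$ be the law of $S_i$. Each tail $T_i(t)$ also has law $\nu$, and $F^t\xi_i=F^t\xi_i(t)+T_i(t)$. We drop the index $i$ when only one client is involved.

\begin{definition}[Disagreement]
Let $\Delta(t)=\max_{i,j}|\theta_i(t)-\theta_j(t)|$. The disagreement of a mechanism is
\begin{enumerate}[(i)]
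\item \emph{subexponential} if $\rho^{-t}\Delta(t)\to0$ in probability for all $\rho>1$;
\item \emph{tight} if $\sup_t\Pr[\Delta(t)>r]\to0$ as $r\to\infty$;
\item \emph{bounded} if $\sup_t\Delta(t)$ is almost surely at most a deterministic number.
\end{enumerate}
Each condition is required from every initial state. Each implies those before it.
\end{definition}

\begin{definition}[Privacy]
Two global initial states $\theta,\theta'$ are \emph{adjacent} if they differ only at one client $i$. We then write $h=\varphi_i'(0)-\varphi_i(0)$, and $\delta_\epsilon(\theta,\theta')$ for $\delta_\epsilon$ of the two laws of $V$.
\begin{enumerate}[(i)]
\item A mechanism is \emph{private} if $\delta_0(\theta,\theta')\to0$ as $|\theta-\theta'|\to0$, uniformly over adjacent pairs.
\item It is \emph{exposing} if for every $\theta$, every $i$ and almost every $\theta_i'$, the two laws of $V$ are mutually singular.
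\end{enumerate}
\end{definition}

A private mechanism is $(0,\delta)$-differentially private for any given $\delta>0$ once the adjacency radius is small enough. An exposing one is not $(\epsilon,\delta)$-differentially private for any $\epsilon$, any $\delta<1$ or any positive radius. Our benchmark is the privacy of releasing $\xi_i$ once:
\[
\delta^*_\epsilon(h)=\delta_\epsilon(\nu,\nu^h).
\]

\section{A Lower Bound for All Mechanisms}
\label{sec:lower}

\begin{lemma}[Independence]
\label{lem:ind}
Let the initial states be independent random vectors, and let $Z_i$ consist of the initial state, disturbances and coins of client $i$. For every $t\le\infty$, the $Z_i$ are conditionally independent given $V_t$.
\end{lemma}

\begin{proof}
Let $Z_0$ be the server's coins. Initially $Z_0,\dots,Z_N$ are independent. Each observed item is a function of earlier items and a single $Z_i$, and conditioning on such a function preserves independence. For $t=\infty$, apply martingale convergence to the identity $\E[\prod_i g_i(Z_i)\mid V_t]=\prod_i\E[g_i(Z_i)\mid V_t]$, with $g_i$ bounded.
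\end{proof}

One consequence will be used twice. Let $c_t$ be a coordinatewise conditional median of $\theta_2(t)$ given $V_t$. Since $\theta_1(t)$ and $\theta_2(t)$ are conditionally independent,
\begin{equation}
\label{eq:median}
\Pr[\,|\theta_1(t)-c_t|>r\,]\le 2d\,\Pr[\Delta(t)>r].
\end{equation}

\begin{lemma}[Disclosure]
\label{lem:disc}
If the disagreement is subexponential and the initial states are independent, then each $\xi_i$ is almost surely a function of $V$.
\end{lemma}

\begin{proof}
Take $j\ne i$. By~\eqref{eq:solve},
\[
F^{-t}(\varphi_i(t)-\varphi_j(t))=\xi_i(t)-\xi_j(t)+F^{-t}(U_i(t)-U_j(t)).
\]
The left side tends to $0$ in probability. So $\xi_i-\xi_j$ is a limit in probability of functions of $V$, and is itself a function of $V$. Given $V$, the vectors $\xi_i$ and $\xi_j$ are independent and have a constant difference. Hence both are constant.
\end{proof}

\begin{theorem}[Lower bound]
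\label{thm:lower}
Consider any mechanism with subexponential disagreement.
\begin{enumerate}[(i)]
\item $\delta_\epsilon(\theta,\theta')\ge\delta_\epsilon^*(h)$ for all adjacent $\theta,\theta'$ and all $\epsilon\ge0$.
\item If $\nu$ has no density, the mechanism is exposing.
\item In particular, it is exposing if $v$ is finite-valued with entropy $H<\log|\det F|$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Start from $\theta$ or $\theta'$ with probability $1/2$ each. Lemma~\ref{lem:disc} gives a single function of $V$ that equals $\xi_i$ under both initial states. Now use post-processing.

(ii) We recall why $\nu$ is of pure type. The map that sends the law of $X$ to the law of $F^{-1}(X+v)$, with $v$ independent of $X$, fixes $\nu$. It preserves mass and absolute continuity, so it also fixes the absolutely continuous part of $\nu$. Its iterates from any probability law converge weakly to $\nu$. That part is therefore $\nu$ or $0$.

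So $\nu$ is carried by a null set $O$. By Fubini's theorem $\int\nu^h(O)\,dh=0$. Hence $\nu$ and $\nu^h$ are mutually singular for almost every $h$, and (i) applies.

(iii) For $\tau>0$ there are sets $W_t$ of at most $e^{t(H+\tau)}$ words of length $t$ that contain $(v(0),\dots,v(t-1))$ with probability tending to $1$. Each word confines $S$ to a set of volume $C|\det F|^{-t}$. For small $\tau$, the law $\nu$ thus gives mass tending to $1$ to sets whose volume tends to $0$. So it has no density.
\end{proof}

If $v$ is bounded or Gaussian, then $\delta^*_\epsilon(h)>0$ for all $\epsilon$ and all $h\neq0$. The pure privacy of~\cite{HMD} is then unattainable, which is why we allow an additive $\delta$. Part (iii) does not depend on linearity.

\begin{prop}[Nonlinear clients]
\label{prop:nonlin}
Replace~\eqref{eq:plant} by $\theta_i(t+1)=f(\theta_i(t),y_i(t),w_i(t))$, where $w$ is finite-valued with entropy $H$ and $f$ is measurable. Suppose that every map $f(\cdot,y,w)$ is injective and $C^1$, with Jacobian determinant of modulus at least $e^{\Lambda}$. If $H<\Lambda$, every mechanism with subexponential disagreement is exposing.
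\end{prop}

\begin{proof}
Give $\theta_1(0)$ a positive density and fix the other initial states. Choose $\tau>0$ with $H+(d+1)\tau<\Lambda$, and take sets $W_t$ of disturbance words as above. Let $E_t(V)$ be the set of initial states that, under the observed feedback and some word of $W_t$, lie within $e^{\tau t}$ of $c_t$ at time $t$. Its volume is at most $2^de^{t(H+(d+1)\tau-\Lambda)}$. So $E(V)=\limsup_tE_t(V)$ is a null set.

By~\eqref{eq:median}, $\theta_1(0)\in E_t(V)$ with probability tending to $1$, so $\theta_1(0)\in E(V)$ almost surely. Thus for almost every $\theta_1'$, the event $\{\theta_1'\in E(V)\}$ has probability $1$ when client $1$ starts at $\theta_1'$. When it starts at any fixed $\theta_1$, Fubini's theorem shows that this event has probability $0$ for almost every $\theta_1'$. The same argument applies to each client.
\end{proof}

\section{A Client-Server Mechanism and its Analysis}
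\label{sec:mech}

Fix a gain $K$ for which $F+B_1K$ has spectral radius less than $1$. Round $t$ has four phases.
\begin{enumerate}[(i)]
\item Client $i$ sends $x_i(t)=\varphi_i(t)+\eta_i(t)$, where $\eta_i(t)$ is fresh noise.
\item The server computes the mean $\bar x(t)$ of the messages.
\item The server announces $y_i(t)=K(x_i(t)-\bar x(t))$.
\item The states evolve by~\eqref{eq:plant}.
\end{enumerate}
The feedback sums to zero, so the average state follows its uncontrolled dynamics exactly. We use two kinds of noise, each with a parameter $L>0$. With \emph{growing noise}, the coordinates of $\eta_i(t)$ are independent Laplace variables of scale $L(1+t)^2$. With \emph{constant noise}, $\eta_i(t)$ is uniform on $[-L,L]^m$.

\subsection{Analysis}

\begin{lemma}[Disagreement]
\label{lem:agree}
With growing noise, $\E\Delta(t)$ is at most polynomial in $t$. With constant noise, if $w$ is bounded and $A_0$ has spectral radius less than $1$, then $\Delta(t)\le C(\Delta(0)+L+1)$ for all $t$.
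\end{lemma}

\begin{proof}
The difference $e=\varphi_i-\varphi_j$ obeys
\[
e(t+1)=(F+B_1K)e(t)+B_1K(\eta_i(t)-\eta_j(t))+v_i(t)-v_j(t),
\]
which is a stable recursion. The remaining coordinates of $\theta_i-\theta_j$ evolve by $A_0$, with inputs that are linear in $e$, $\eta_i-\eta_j$ and $w_i-w_j$. The powers of $A_0$ grow at most polynomially, and they are summable in the second case.
\end{proof}

The next lemma removes the feedback from the privacy analysis. For one client, put $\zeta(t)=\eta(t)-T(t)$ and $\zeta=(\zeta(t))_{t\ge0}$. The law of $(S,\zeta)$ does not involve the initial state.

\begin{lemma}[Reduction]
\label{lem:red}
For either kind of noise, $\delta_\epsilon(\theta,\theta')$ is at most $\delta_\epsilon$ of the laws of $(S,\zeta)$ and $(S+h,\zeta)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:solve}, $z_i(t):=x_i(t)-U_i(t)=F^t\xi_i+\zeta_i(t)$. The streams $z_1,\dots,z_N$ are independent. They determine $V$ round by round, through a map that does not depend on the initial state. Changing the initial state of client $i$ affects only $z_i$, by translating $\xi_i$.
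\end{proof}

\begin{theorem}[Privacy with growing noise]
\label{thm:grow}
With growing noise,
\[
\delta_\epsilon(\theta,\theta')\le\delta^*_\epsilon(h)+C(1+e^\epsilon)/L .
\]
If $\nu$ has a density, the mechanism is private for every $L$.
\end{theorem}

\begin{proof}
Let $\Gamma=\sum_t\|T(t)\|_1/(L(1+t)^2)$. Then $\E\Gamma\le C/L$. Given the disturbances, the law of $\zeta$ has a density between $e^{-\Gamma}$ and $e^{\Gamma}$ with respect to the law of $\eta$. So the law of $(S,\zeta)$ is within $C/L$ of the product law of $(S,\eta)$ in total variation. With Lemma~\ref{lem:red}, this gives the inequality.

The law of $(S,\zeta)$ is also absolutely continuous with respect to that product. If $\nu$ has a density, it therefore has a density with respect to the product of Lebesgue measure and the law of $\eta$. Translation in the first variable is continuous in $L^1$, which gives privacy.
\end{proof}

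By Theorems~\ref{thm:lower} and~\ref{thm:grow}, $\delta^*_\epsilon(h)$ is the infimum of $\delta_\epsilon(\theta,\theta')$ over mechanisms with subexponential disagreement. One family of mechanisms approaches it for all $\epsilon$ and $h$ at once. A private mechanism of this kind exists if and only if $\nu$ has a density.

\section{Privacy with Bounded Disagreement}
\label{sec:bounded}

We now use constant noise. The messages then carry information about the disturbances at a positive rate, so the preceding proof does not apply.

\begin{assumption}
\label{ass}
The plant has the following properties.
\begin{enumerate}[(I)]
\item $w$ is bounded and $A_0$ has spectral radius less than $1$.
\item $v$ takes finitely many values, and any two of them differ in every coordinate. Its entropy is $H$.
\item $F=\mathrm{diag}(a_1,\dots,a_m)$ is real, and $\log|\det F|<H$.
\end{enumerate}
\end{assumption}

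Condition (II) holds when a finite-valued scalar disturbance enters through a vector that excites every unstable mode. Some such condition is needed, since $\nu$ has no density if one mode is undisturbed.

\begin{theorem}[Privacy with constant noise]
\label{thm:main}
Fix a law of $v$ that satisfies (II). There is a null set $\mathcal N\subset\reals^m$ with the following property. If Assumption~\ref{ass} holds and $(a_1,\dots,a_m)\notin\mathcal N$, then there are $L_0,C,\gamma>0$ such that, for all $L\ge L_0$ and all $N$, the mechanism with constant noise has bounded disagreement and satisfies
\[
\delta_0(\theta,\theta')\le C|h|^\gamma,\qquad
\delta_\epsilon(\theta,\theta')\le\delta^*_\epsilon(h)+C(1+e^\epsilon)L^{-\gamma}.
\]
In particular, it is private.
\end{theorem}

\subsection{Analysis}

Choose $\kappa\in(0,1)$ and $r_j=r_0\kappa^j$ such that $|F^{-j-1}v|\le r_j-r_{j+1}$ for all $j\ge0$ and all values of $v$. Let $Q=[-r_0,r_0]^m$. Every subseries of $S$ lies in $Q$. We take $L>r_0$.

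\begin{lemma}[Random windows]
\label{lem:win}
There are i.i.d.\ integers $M(t)\ge0$, independent of the disturbances, with $\Pr[M(t)>j]\le mr_j/L$, for which the following holds. Let
\[
R=\bigcup_{t\ge0}\{t,\dots,t+M(t)-1\},\qquad
\Sigma=\bigl((M(t))_{t\ge0},\,(v(s))_{s\in R}\bigr).
\]
Then $\zeta$ is conditionally independent of the disturbances given $\Sigma$.
\end{lemma}

\begin{proof}
Given the disturbances, the $\zeta(t)$ are independent, and $\zeta(t)$ is uniform on the cube $-T(t)+[-L,L]^m$. Consider the cubes
\[
Q_j(t)=-\sum_{l<j}F^{-l-1}v(t+l)+[-(L-r_j),\,L-r_j]^m .
\]
Consecutive centers differ by at most $r_j-r_{j+1}$. So the cubes increase with $j$, and they fill $-T(t)+[-L,L]^m$ up to a null set. The cube $Q_j(t)$ occupies the fraction $(1-r_j/L)^m$ of its volume, whatever the disturbances are.

Let $M(t)$ be the least $j$ with $\zeta(t)\in Q_j(t)$. Then the $M(t)$ are i.i.d., independent of the disturbances, and have the stated tail. Given also $M(t)=j$, the vector $\zeta(t)$ is uniform on $Q_j(t)\setminus Q_{j-1}(t)$, where $Q_{-1}(t)=\emptyset$. This set depends only on $v(t),\dots,v(t+j-1)$.
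\end{proof}

Let $\nu_\Sigma$ be the conditional law of $S$ given $\Sigma$. By Lemmas~\ref{lem:red} and~\ref{lem:win}, we may replace $\zeta$ by $\Sigma$. Therefore
\begin{equation}
\label{eq:two}
\begin{aligned}
\delta_0(\theta,\theta')&\le\E\,\TV(\nu_\Sigma,\nu_\Sigma^h),\\
\delta_\epsilon(\theta,\theta')&\le\delta_\epsilon^*(h)+(1+e^\epsilon)\,\E\,\TV(\nu_\Sigma,\nu).
\end{aligned}
\end{equation}
We must show that $S$ remains smooth after a small but positive fraction of its terms is revealed. We use two known results. In both, $G=\mathrm{diag}(b_1,\dots,b_m)$ with $b_j>1$, the $X_n$ are i.i.d.\ finite-valued vectors, and $\mu$ is the law of $\sum_{n\ge0}G^{-n}X_n$.

\begin{fact}[Solomyak~\cite{Sol22}]
\label{fact:decay}
For almost every $(b_1,\dots,b_m)$, every such $\mu$ that is not supported in a proper affine subspace satisfies $|\hat\mu(\omega)|=O(|\omega|^{-\sigma_0})$ for some $\sigma_0>0$.
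\end{fact}

\begin{fact}[Rapaport~\cite{Rap}]
\label{fact:dim}
Suppose that the $b_j$ are distinct and that $X_0$ has entropy at least $\log\det G$. Suppose that there is $c>0$ such that, for every $n$ and all distinct words $(x_l)_{l<n}$, $(x'_l)_{l<n}$ of values of $X_0$, every coordinate of $\sum_{l<n}G^{-l}(x_l-x_l')$ has modulus at least $c^n$. Then $\mu$ has local dimension $m$ at $\mu$-almost every point.
\end{fact}

\begin{lemma}[Smoothness]
\label{lem:smooth}
For almost every $(a_1,\dots,a_m)$ satisfying (III), there are $L_0,C,\gamma>0$ such that $\E\,\TV(\nu_\Sigma,\nu_\Sigma^h)\le C|h|^\gamma$ for all $h$ and all $L\ge L_0$.
\end{lemma}

\begin{proof}
Write $D=|\det F|$, $a_-=\min_j|a_j|$ and $a_+=\max_j|a_j|$. Discarding a null set, we assume that the $|a_j|$ are distinct. Choose an even $k$ with $(k-1)H>k\log D$. We will discard null sets for each of the countably many $k$.

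Call a time $s$ \emph{sparse} if $k$ divides $s+1$, and \emph{dense} otherwise. Split $S=S'+S''$ into its sparse and dense terms. The first part will give Fourier decay, and the second will give nearly full dimension.

\medskip\noindent\emph{Step 1: sparse times.}
Take two values of $v$, with probabilities $p,p'$ and difference $g$. Put $\psi_s(\omega)=1-\cos\langle\omega,F^{-s-1}g\rangle\in[0,2]$. Expanding the squared modulus of the characteristic function gives
\begin{equation}
\label{eq:factor}
\bigl|\E\, e^{\ii\langle\omega,F^{-s-1}v\rangle}\bigr|\le e^{-pp'\psi_s(\omega)}.
\end{equation}
Apply Fact~\ref{fact:decay} with $G=F^k$, letting $X_n$ equal $0$ or $F^{-k}g$ with probabilities $2/3$ and $1/3$. The support spans $\reals^m$ affinely, because $g$ has no zero coordinate and the $a_j^k$ are distinct. For this auxiliary law,
\[
|\hat\mu(\omega)|^2=\prod_{s\text{ sparse}}\bigl(1-\tfrac49\psi_s(\omega)\bigr).
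\]
Each factor is at least $e^{-C\psi_s(\omega)}$, since $\frac49\psi_s\le\frac89$. So for almost every $F$ there is $c_1>0$ with
\begin{equation}
\label{eq:psi}
\sum_{s\text{ sparse}}\psi_s(\omega)\ge c_1\log|\omega|-C .
\end{equation}
Set $\sigma=pp'c_1/2$. Fix $\beta\in(0,1/4)$ so small that
\begin{equation}
\label{eq:beta}
2\beta/\log a_-\le c_1/2,\qquad 4\beta\log D/\log a_-\le\sigma .
\end{equation}

\medskip\noindent\emph{Step 2: dense times.}
We apply Fact~\ref{fact:dim} to $S''$, with $G=F^k$ and $X_n=\sum_{l=0}^{k-2}F^{-l-1}v(kn+l)$. By (II), for two distinct strings of dense disturbances, coordinate $j$ of the difference in Fact~\ref{fact:dim} is a nonzero polynomial in $\lambda=1/a_j$. It has degree at most $kn$ and coefficients in a fixed finite set, so there are at most $e^{Cn}$ such polynomials.

Restrict $\lambda$ to a compact subset of $\{0<|\lambda|<1\}$, and divide each polynomial by its lowest power of $\lambda$. The quotients are uniformly bounded on compact subsets of the unit disc, and their values at $0$ are bounded away from $0$. By Cartan's estimate~\cite[Lecture 11]{Levin}, each quotient is smaller than $u$ on a set of $\lambda$ of measure at most $Cu^{1/C}$. Take $u=c^n$ with $c$ small, apply the Borel--Cantelli lemma, and discard the countably many roots. For almost every $F$, the separation condition then holds with some $c>0$, and $X_0$ has entropy $(k-1)H$. So the law of $S''$ has local dimension $m$.

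For a multiple $\ell$ of $k$, divide time into blocks of length $\ell$. Then $S''=\sum_{b\ge0}F^{-b\ell}Y_b$ with the i.i.d.\ vectors
\[
Y_b=\sum_{s<\ell,\ s\text{ dense}}F^{-s-1}v(b\ell+s).
\]
We claim that, for some $\ell$, the values of $Y_0$ can be labeled \emph{good} or \emph{bad} so that
\begin{equation}
\label{eq:good}
\Pr[Y_0\text{ bad}]\le\beta,\qquad
\sup_x\Pr\bigl[Y_0\in x+2F^{-\ell}Q\bigm|Y_0\text{ good}\bigr]\le D^{-(1-\beta)\ell}.
\end{equation}
Choose $\tau>0$ with $a_+^\tau<D^\beta$. Since the local dimension is $m$, there is a set $O$ with $\Pr[S''\notin O]\le\beta/2$ such that $\Pr[S''\in O\cap I]\le Cr^{m-\tau}$ for every cube $I$ of side $r\le1$. Call $y$ good if $\Pr[S''\in O\mid Y_0=y]\ge1/2$. Markov's inequality gives the first bound in~\eqref{eq:good}.

If $Y_0\in x+2F^{-\ell}Q$, then $S''\in x+3F^{-\ell}Q$. This box is covered by $CD^{-\ell}a_+^{m\ell}$ cubes of side $a_+^{-\ell}$. So the conditional probability in~\eqref{eq:good} is at most $CD^{-\ell}a_+^{\tau\ell}$, with $C$ independent of $\ell$. A large $\ell$ proves the claim. We fix it, and allow later constants to depend on it.

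\medskip\noindent\emph{Step 3: revealing more.}
Call block $b$ \emph{spoiled} if it meets $R$ or if $Y_b$ is bad. Let $\Sigma'$ consist of $\Sigma$, the set of spoiled blocks, and the dense disturbances in those blocks. By convexity of total variation, it suffices to prove the lemma for $\Sigma'$.

Given $\Sigma'$, the sparse disturbances outside $R$ and the vectors $Y_b$ of unspoiled blocks are all independent. The former keep their original law, and the latter have the law of $Y_0$ conditioned to be good. Thus $\nu_{\Sigma'}=\mu'*\mu''$, where $\mu'$ and $\mu''$ are the conditional laws of $S'$ and $S''$.

Let $J_0\ge1$ be the least integer such that, for every $J\ge J_0$,
\[
\sum_{t<J\ell}M(t)\le\beta J
\quad\text{and}\quad
\#\{b<J:Y_b\text{ bad}\}\le2\beta J .
\]
It is a function of $\Sigma'$. Fix $\alpha>0$ with $e^\alpha\kappa<1$. Lemma~\ref{lem:win} gives $\E e^{\alpha M(t)}\le1+C/L$. So the first inequality fails with probability at most $e^{-\alpha\beta J}(1+C/L)^{J\ell}$. This is at most $e^{-\alpha\beta J/2}$ once $L$ exceeds a suitable $L_0$. The second fails with exponentially small probability by~\eqref{eq:good} and the Chernoff bound. Hence $J_0$ has an exponential tail, uniformly in $L\ge L_0$.

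For $J\ge J_0$, the set $R$ contains at most $\beta J$ times before $J\ell$. So at most $3\beta J$ of the first $J$ blocks are spoiled.

\medskip\noindent\emph{Step 4: frequency shells.}
Let $\rho\ge2$ and $J=\lceil\log\rho/(\ell\log a_-)\rceil$, and suppose that $J\ge J_0$.

Consider $\rho/2\le|\omega|\le\rho$. The times $s\ge J\ell$ contribute at most $C$ to the sum in~\eqref{eq:psi}, because $\psi_s(\omega)\le C\rho^2a_-^{-2s}$. The earlier times in $R$ contribute at most $2\beta J$. By~\eqref{eq:beta}, the sparse times outside $R$ contribute at least $(c_1/2)\log\rho-C$. Then~\eqref{eq:factor} gives
\begin{equation}
\label{eq:mu1}
|\hat\mu'(\omega)|\le C\rho^{-\sigma}.
\end{equation}

Next, suppose that $S''\in x+F^{-J\ell}Q$. For each $b<J$, this places $Y_b$ in a translate of $2F^{-\ell}Q$ determined by $x$ and $Y_0,\dots,Y_{b-1}$. Applying~\eqref{eq:good} to the unspoiled blocks in order gives
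\[
\mu''(x+F^{-J\ell}Q)\le D^{-(1-\beta)(1-3\beta)J\ell}\le D^{-(1-4\beta)J\ell}.
\]
A ball of radius $1/\rho$ is covered by $C\rho^{-m}D^{J\ell}$ such boxes. By~\eqref{eq:beta}, its $\mu''$-measure is at most $C\rho^{-m+\sigma}$. Integrating $|\hat\mu''|^2$ against a Gaussian of width $\rho$, we obtain
\begin{equation}
\label{eq:mu2}
\int_{|\omega|\le\rho}|\hat\mu''|^2d\omega
\le C\rho^m\iint e^{-\rho^2\|x-y\|_2^2/2}\,d\mu''(x)\,d\mu''(y)\le C\rho^{\sigma}.
\end{equation}
By~\eqref{eq:mu1} and~\eqref{eq:mu2}, the integral of $|\hat\nu_{\Sigma'}|^2$ over the shell $\rho/2\le|\omega|\le\rho$ is at most $C\rho^{-\sigma}$.

\medskip\noindent\emph{Step 5: summation.}
Put $\gamma_0=\min(1,\sigma/4)$. Sum over dyadic shells, using $|\hat\nu_{\Sigma'}|\le1$ on those with $J<J_0$. This gives
\[
\int(1+|\omega|^{2\gamma_0})\,|\hat\nu_{\Sigma'}(\omega)|^2d\omega\le Ce^{CJ_0}.
\]
So $\nu_{\Sigma'}$ has a square-integrable density, which is supported in $Q$. Plancherel's theorem and the Cauchy--Schwarz inequality yield
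\[
\TV(\nu_{\Sigma'},\nu_{\Sigma'}^h)\le Ce^{CJ_0}|h|^{\gamma_0}.
\]
The left side is at most $1$, so it is also bounded by the $q$th power of the right side for every $q\in(0,1)$. For small $q$, the exponential tail of $J_0$ bounds the expectation of that power by $C|h|^{q\gamma_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:agree} bounds the disagreement. The first inequality follows from~\eqref{eq:two} and Lemma~\ref{lem:smooth}.

For the second, let $u_r$ be the uniform law on $[-r,r]^m$. Lemma~\ref{lem:smooth} and convexity give
\[
\E\,\TV(\nu_\Sigma,\nu_\Sigma*u_r)\le Cr^\gamma,\qquad \TV(\nu,\nu*u_r)\le Cr^\gamma .
\]
With probability at least $1-Cn/L$, the set $R$ contains no time before $n$. In that case $\nu_\Sigma$ and $\nu$ can be coupled so that their first $n$ terms agree, and so $\TV(\nu_\Sigma*u_r,\nu*u_r)\le Ca_-^{-n}/r$. Hence
\[
\E\,\TV(\nu_\Sigma,\nu)\le C\bigl(r^\gamma+a_-^{-n}/r+n/L\bigr).
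\]
Take $L\ge2$, $r=1/L$ and $n=\lceil2\log L/\log a_-\rceil$. Decrease $\gamma$ below $1$ if necessary, and apply~\eqref{eq:two}.
\end{proof}

\section{An Arithmetic Obstruction}
\label{sec:pisot}

A \emph{Pisot number} is an algebraic integer $a>1$ whose other conjugates lie in the open unit disc. The integers $a\ge2$ are included. Let $\langle\!\langle x\rangle\!\rangle$ be the distance from $x$ to the nearest integer. We use two classical properties of such numbers~\cite[Chapter I]{Salem}: $\langle\!\langle a^n\rangle\!\rangle$ tends to $0$ at least geometrically, and $\langle\!\langle ha^n\rangle\!\rangle\to0$ only if $h\in\mathbb Q(a)$.

\begin{theorem}[Pisot gains]
\label{thm:pisot}
Let $m=1$, let $F=a$ be a Pisot number, and let $v$ be bounded and integer-valued. For every mechanism with tight disagreement, the laws of $V$ from adjacent initial states are mutually singular whenever $h\notin\mathbb Q(a)$. In particular, the mechanism is exposing.
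\end{theorem}

\begin{proof}
Say the states differ at client $1$. Let a fair bit $I$ select $\theta$ if $I=0$ and $\theta'$ if $I=1$. Put $p_t=\Pr[I=1\mid V_t]$, which converges in $L^1$ to $p_\infty$. We must show that $p_\infty\in\{0,1\}$ almost surely.

Let $X_t$ be the first coordinate of $\theta_1(t)-c_t$. By~\eqref{eq:median}, the family $(X_t)$ is tight. Define
\[
f_t(\omega)=\E\bigl[(I-p_t)e^{\ii\omega X_t}\bigm|V_t\bigr].
\]
The tail $T_1(t)$ has law $\nu$ and is independent of $(I,X_t,V_t)$. Also, $X_t+T_1(t)$ equals $a^t\xi_1$ plus a function of $V_t$. By Lemma~\ref{lem:disc}, it is a function of $V$. Therefore
\begin{align*}
\hat\nu(\omega)f_t(\omega)
&=\E\bigl[(I-p_t)e^{\ii\omega(X_t+T_1(t))}\bigm|V_t\bigr]\\
&=\E\bigl[(p_\infty-p_t)e^{\ii\omega(X_t+T_1(t))}\bigm|V_t\bigr].
\end{align*}
So $\E|f_t(\omega)|\to0$ whenever $\hat\nu(\omega)\ne0$. Such $\omega$ are dense, because $\nu$ has compact support and hence $\hat\nu$ is analytic. Moreover,
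\[
\E|f_t(\omega)-f_t(\omega')|\le\E\min(2,|\omega-\omega'||X_t|),
\]
which by tightness is small uniformly in $t$ when $\omega'$ is near $\omega$. Thus $\E|f_t(\omega)|\to0$ for \emph{every} $\omega$.

Now take $\omega=2\pi a^j$. Up to a function of $V_t$, the variable $X_t$ equals $a^thI+\sum_{s<t}a^{t-s-1}v_1(s)$. After multiplication by $a^j$, the sum is within
\[
\tau_j=\max|v|\sum_{n\ge j}\langle\!\langle a^n\rangle\!\rangle
\]
of an integer, and $\tau_j\to0$. We have $\E[(I-p_t)e^{\ii\alpha I}\mid V_t]=p_t(1-p_t)(e^{\ii\alpha}-1)$ for real $\alpha$, and $\E[|I-p_t|\mid V_t]=2p_t(1-p_t)$. It follows that
\[
|f_t(2\pi a^j)|\ge p_t(1-p_t)\bigl(4\langle\!\langle ha^{t+j}\rangle\!\rangle-4\pi\tau_j\bigr).
\]
Since $h\notin\mathbb Q(a)$, we have $\limsup_n\langle\!\langle ha^n\rangle\!\rangle>0$. For a large fixed $j$, the last factor is therefore bounded below by a positive number along a subsequence of $t$. Along it $\E[p_t(1-p_t)]\to0$, so $\E[p_\infty(1-p_\infty)]=0$.
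\end{proof}

\section{Discussion of Results}
\label{sec:disc}

Consider scalar clients $\theta(t+1)=a\theta(t)+y(t)+w(t)$ with fair $\pm1$ disturbances. Then $\nu$ is a Bernoulli convolution, and we have the following picture.

\begin{center}
\begin{tabular}{lcc}
\hline
 & \multicolumn{2}{c}{Is privacy possible?}\\
Gain & subexponential disagreement & bounded disagreement\\
\hline
$a>2$ & no & no\\
$a=2$ & yes & no\\
almost every $a\in(1,2)$ & yes & yes\\
$a=(1+\sqrt5)/2$ & no & no\\
\hline
\end{tabular}
\end{center}

For $a=2$ the law $\nu$ is uniform on $[-1,1]$. For the golden ratio it is singular~\cite{Erd}. The gap between the two columns also occurs above the threshold. If $a=2$ and $w$ is uniform on $\{\pm1,\pm3\}$, then $H=2\log a$ and $\nu$ has a Lipschitz density, yet Theorem~\ref{thm:pisot} applies.

Disturbances with a density are much easier. Suppose that $A_0$ has spectral radius less than $1$ and that some partial sum of $S$ has a density. The clients can stay silent for $n$ rounds and then report $\varphi_i(t)$ exactly. The expected disagreement stays bounded, and the observation depends on the initial state only through $\xi_i(n)$. The law of the $n$th partial sum converges to $\nu$ in total variation, so this again approaches $\delta_\epsilon^*$. For Gaussian $v$ with covariance $W$, the limit is the Gaussian mechanism with covariance $\sum_{s\ge1}F^{-s}W(F^{-s})^{\top}$.

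The upper bounds remain valid if any set of other clients is compromised, because their private data are independent of $z_i$. The lower bounds also cover mechanisms without a server, provided that all messages and control inputs are observed.

The results have limits. Theorem~\ref{thm:main} does not cover complex unstable eigenvalues. It also does not identify its null set, so it certifies no particular gain, and we give no numerical values for its constants. The lower bounds assume that clients have no hidden actuator. A client with one could alter its own initial state in secret.

\section{Related Work}
\label{sec:related}

Our model extends the client-server model of~\cite{HMD}. Nozari, Tallapragada and Cort\'es~\cite{NTC} proved that exact average consensus is incompatible with differential privacy, and that a one-shot perturbation is optimal within their family of Laplacian algorithms. Their agents are single integrators. Huang, Wang, Mitra and Dullerud~\cite{HWMD} analyzed a Laplace mechanism for linear distributed control over a finite horizon, where the cost can grow exponentially for unstable systems. Kawano and Cao~\cite{KC} and Wang et al.~\cite{WMTS} relate the privacy of Gaussian mechanisms to observability. Ma et al.~\cite{Ma} obtain infinite-horizon guarantees from communication noise under summability conditions. We are not aware of an earlier entropy threshold for initial-state privacy, or of a privacy limit that depends on the arithmetic of an eigenvalue.

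The quantity $\log|\det F|$ is the threshold of the data-rate theorem~\cite{TM,NE}, and it continues to appear in information bounds for control~\cite{Li}. That stabilizing inputs encode the discounted sum of the disturbances is a known idea. Sahai and Mitter~\cite{SM} use it to send data through a control loop. Lemma~\ref{lem:disc} combines it with the standard product structure of public transcripts, which is used for privacy in~\cite{KOV}. State-secrecy codes~\cite{TGP} hide the current state of an unstable plant, but they rely on the eavesdropper missing a packet. Our adversary misses nothing.

The study of $\nu$ for $\pm1$ disturbances is classical. Erd\H{o}s~\cite{Erd} proved singularity for Pisot gains in $(1,2)$, and Theorem~\ref{thm:pisot} uses his frequencies. Its new ingredient is the use of tightness to pass through the zeros of $\hat\nu$. Solomyak~\cite{Sol95} proved absolute continuity for almost every gain in $(1,2)$. Shmerkin~\cite{Shm}, building on Hochman~\cite{Hoch}, treated general digits and weights by splitting the series into a factor with Fourier decay and a factor of full dimension. Lemma~\ref{lem:smooth} follows this splitting and makes it robust to revealing a positive fraction of the terms. Lemma~\ref{lem:win} is in the spirit of Kalikow's random-memory decomposition~\cite{Kal}.

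\section{Conclusions and Future Directions}
\label{sec:concl}

We determined the limit of initial-state privacy for linear clients under public feedback, among mechanisms with subexponential disagreement. For finite-valued disturbances, privacy requires an entropy of at least $\log|\det F|$. Under Assumption~\ref{ass}, any larger entropy suffices for almost every plant, with bounded disagreement and noise of constant size. The proof shows that the messages leak only one discounted sum and a sparse set of disturbances.

Three questions remain. The first is to extend Theorem~\ref{thm:main} to complex eigenvalues and to certify explicit gains. The second is to find how large the disagreement must be as $H$ decreases to the threshold. The third is whether the bound of Proposition~\ref{prop:nonlin} is attained by nonlinear clients. There the feedback can move the state between regions of different gain, which may remove the arithmetic exceptions.

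\end{document}
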